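# Counterfactual Revenues in Ascending Auctions: Efficient Estimation and Inference at All Reserve Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study the seller's expected revenue function in a symmetric IPV ascending auction with $n$ bidders, given payments and covariates from $L$ auctions. Zincenko (2026) obtains a Gaussian limit for a plug-in estimator when values are bounded and reserve prices stay away from the highest possible value $\bar v$. Under weaker assumptions, I construct an estimator that attains the semiparametric efficiency bound, and I characterize the monotone weights under which it converges weakly on the whole support. If the value density is positive at $\bar v$, the effect of estimating the covariate coefficients disappears from the limit.

I then show that the standardized maximal error has a Gumbel limit. With bounded values and seller's value $v_s$, the largest error over all reserve prices is asymptotic to $(\bar v-v_s)\{n\log\log L/[(n-1)L]\}^{1/2}$. No estimator improves on this rate or this constant in the local minimax sense. A confidence band with exact asymptotic coverage over all reserve prices is also provided.

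## 1 Introduction

A seller who chooses a reserve price from past ascending auctions needs an estimate of the expected revenue $\pi(r)$ at each candidate price $r$. High candidates are the difficult ones. Their revenue is driven by the highest valuation, whereas payments reveal only the second highest.

Zincenko (2026) removes the effect of covariates by an OLS regression and plugs the empirical distribution of the homogenized payments into the revenue formula. Theorem 1 of that paper shows that the resulting estimator $\hat\pi$ has a Gaussian limit at rate $\sqrt L$ on any fixed interval $[\underline r,\bar r]\subset(v_s,\bar v)$, provided values have compact support and a Lipschitz density. The limit contains a component caused by the regression, and the interval depends on the unknown $\bar v$.

This paper improves that theorem in its variance, its domain and its assumptions. The first two improvements come with matching lower bounds.

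First, I construct an estimator $\tilde\pi$ whose limit has the inverse Fisher information $1/I$ of the regression error in place of its variance, and I show that this limit is efficient (Theorem 1). Under Zincenko's assumptions the variance falls strictly at every $r\in[\underline r,\bar r]$, unless the object of interest has exactly the mean covariates. If the value density is positive at $\bar v$, then $I=\infty$ and the regression component vanishes, whatever the number of bidders.

Second, I cover all reserve prices. Weighted weak convergence holds on $[0,\bar v)$ if and only if the weight satisfies an iterated-logarithm condition (Theorem 1). The standardized maximal error has a Gumbel limit (Theorem 2). Its order is $\sqrt{\log\log L/L}$, and both the order and the leading constant are locally minimax at every distribution in the model (Theorem 3).

Third, values may be unbounded, so the lognormal, exponential and finite-mean Pareto distributions are included.

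The first two improvements are linked. With an OLS first step, the Gumbel limit fails even for uniform values, and the corresponding confidence band has coverage tending to zero. The Gumbel limit for $\tilde\pi$ rests on estimating the slopes faster than $\sqrt L$ in such cases.

The closest earlier work on the boundary is Menzel and Morganti (2013). They show that the map from the distribution of an order statistic to its parent is not Lipschitz, derive optimal rates for the value distribution, and examine the consequences for revenue and reserve prices. Cherapanamjeri et al. (2022) give finite-sample recovery guarantees for asymmetric bidders. Kaplan and Liu (2024) construct exact bands for bid quantiles from transaction prices, together with intervals for counterfactuals. To my knowledge, the iterated-logarithm rate, its constant and the limit law for the revenue function have not been obtained before, even without covariates.

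Several ingredients are classical. The first step is an adaptive one-step estimator in the tradition of Stone (1975), Bickel (1982) and Schick (1987), and its analysis uses a smoothed Fisher information, as in Gupta et al. (2022). Woodroofe (1972) found the rate $\sqrt{L\log L}$ for a location parameter when a known density vanishes linearly at an endpoint; see Lai and Lee (2008) for nonregular rates in regression. Klaassen and Putter (2005) show that efficient slopes yield efficient estimators of the error distribution. The case $I<\infty$ of my efficiency result is an instance of that principle. The tail analysis builds on Chibisov (1964), O'Reilly (1974), Eicker (1979) and Jaeschke (1979), and the lower bound adapts the random-sign argument of Korostelev (1993).

Section 2 sets out the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. The Appendix proves the results from three auxiliary lemmas, which are proved in the supplementary material that follows it.

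**Notation.** I write $\|\phi\|_R=\sup_{r\in R}|\phi(r)|$, $\ell^\infty(R)$ for the bounded functions on $R$, and $\leadsto$ for weak convergence. The abbreviation "w.p.a.1" means with probability approaching one. The letter $C$ denotes a finite constant that may change between lines. Throughout, $\mathbb B$ is a Brownian bridge and $\mathrm Z$ is a standard normal variable, independent of each other and of the data. Finally,
$$\lambda(t):=\log\log(e^e/t),\qquad a_L:=\sqrt{2\log\log L},\qquad c_L:=a_L^2+\tfrac12\log\log\log L-\log\Gamma(\tfrac12).$$

## 2 Framework

### 2.1 Auction model and expected revenue

There are $n\ge2$ bidders whose values are i.i.d. copies of $V$, with c.d.f. $F_V$ and density $f_V$. The endpoints of the support are $0\le\underline v<\bar v\le\infty$, and the seller values the object at $v_s\in[0,\bar v)$. Let $W$ be the second-highest value. A sale at price $\max\{r,W\}$ occurs when the highest value exceeds $r$. Hence
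$$\pi(r)=v_s+(r-v_s)[1-F_V(r)^n]+\mathbb E(W-r)_+ .$$

Put $t_r:=\mathbb P(W>r)$ and
$$q(s):=1-(1-s)^n-ns(1-s)^{n-1},\qquad H(t):=1-[1-q^{-1}(t)]^n .$$
Since $t_r=q(1-F_V(r))$,
$$\pi(r)=v_s+(r-v_s)H(t_r)+\int_r^\infty t_y\,dy. \tag{1}$$
The function $H$ has a square-root singularity: $H(t)\sim2\kappa\sqrt t$ as $t\downarrow0$, where
$$\kappa:=\sqrt{\frac{n}{2(n-1)}}.$$

### 2.2 Data and auction-specific heterogeneity

The pair $(n,v_s)$ is known. The data are $L$ independent copies $(\tilde W_l,X_l)$ of $(\tilde W,X)$, where $\tilde W=e^{X^\top\beta}W$ is the payment in an auction with a nonbinding reserve price. Thus $\pi$ refers to an object with $X=0$. Other objects are handled by recentering $X$.

**Assumption 1.**

1. $X\in\mathbb R^d$ is bounded, with mean $\mu_X$ and positive definite covariance matrix $\Sigma_X$.
2. $X$ is independent of the bidders' values.
3. $\log V$ has a density $g$ that is Lipschitz on $(\underline u,\bar u):=(\log\underline v,\log\bar v)$, and $\mathbb E(V^{1+\epsilon_0}+V^{-\epsilon_0})<\infty$ for some $\epsilon_0>0$.

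Because $g(u)=e^uf_V(e^u)$, Assumption 1 of Zincenko (2026) implies this one with $\epsilon_0=1/2$. The density $g$ is bounded and has a limit $\bar g:=g(\bar u-)$. This limit equals $\bar vf_V(\bar v-)$ if $\bar v<\infty$, and zero otherwise.

Let $U:=\log W$ have density $f_U$, variance $\sigma_U^2$ and survival function $G(u):=\mathbb P(U>u)$. If $f_U$ has an absolutely continuous version on $\mathbb R$, put $\psi:=-f_U'/f_U$ and $I:=\mathbb E\psi(U)^2\in(0,\infty]$. Otherwise put $I:=\infty$. Finally, let
$$\nu:=(\mu_X^\top\Sigma_X^{-1}\mu_X)^{1/2},$$
the standardized distance between the object of interest and the average object.

## 3 Estimation of expected revenue

For a slope vector $b$, define $W_l(b):=\tilde W_le^{-X_l^\top b}$, $G_b(u):=L^{-1}\sum_l\mathbf 1\{\log W_l(b)>u\}$, and
$$\hat\pi_b(r):=v_s+(r-v_s)H(G_b(\log r))+\frac1L\sum_{l=1}^L(W_l(b)-r)_+ . \tag{2}$$
Zincenko's estimator is $\hat\pi=\hat\pi_{\hat\beta}$, where $\hat\beta$ is the slope in the OLS regression of $\log\tilde W_l$ on $X_l$ and a constant.

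Let $h:=L^{-1/11}$; any exponent in $(0,1/10)$ would serve. Let $K_h$ be the $N(0,h^2)$ density and $\hat\Sigma:=L^{-1}\sum_l(X_l-\bar X)(X_l-\bar X)^\top$. The proposed estimator has three steps.

1. From $\hat U_l:=\log W_l(\hat\beta)$, compute
$$\hat f(u):=\frac1L\sum_lK_h(u-\hat U_l),\qquad \hat\psi:=K_h*\frac{-\hat f'}{\hat f+h},\qquad \hat J:=\int\frac{(\hat f')^2}{\hat f+h}.$$
2. Update the slopes once:
$$\tilde\beta:=\hat\beta+\hat J^{-1}\hat\Sigma^{-1}\frac1L\sum_l(X_l-\bar X)\hat\psi(\hat U_l).$$
3. Set $\tilde\pi:=\hat\pi_{\tilde\beta}$.

The estimator is piecewise linear in $r$. It requires one-dimensional integration but no optimization or sample splitting, and the user need not know whether $I$ is finite.

## 4 Asymptotics and inference

Assumption 1 is maintained from here on, and limits are taken as $L\to\infty$.

### 4.1 Weak convergence and efficiency

**Lemma 1.** *We have $1/\hat J\overset p\to1/I$, with $1/\infty=0$. Moreover:*

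1. *If $I<\infty$, then $\sqrt L(\tilde\beta-\beta)=I^{-1}\Sigma_X^{-1}L^{-1/2}\sum_l(X_l-\mu_X)\psi(U_l)+o_p(1)$.*
2. *If $I=\infty$, then $\sqrt L(\tilde\beta-\beta)=o_p(1)$.*
3. *If $\bar g>0$, then $I=\infty$ and $\tilde\beta-\beta=O_p((L\log L)^{-1/2})$.*

Section 2.2 of Zincenko (2026) remarks that OLS is efficient and that super-consistent estimation of $\beta$ is unavailable for $n\ge3$. Lemma 1 corrects both remarks, on which the theorems of that paper do not rely. The density of $W$ does vanish at $\bar v$. When $\bar g>0$, however, it vanishes only linearly, and this makes the information infinite.

To describe the limit process, let $m(u):=nF_V(e^u)^{n-1}g(u)$ be the density of the highest log-value, with $m(-\infty):=0$. For $r\in[0,\bar v)$ and $\sigma\ge0$, define
$$D(r):=(r-v_s)m(\log r)+\mathbb E[W\mathbf 1\{W>r\}],$$
$$\mathbb G_\sigma(r):=(r-v_s)H'(t_r)\mathbb B(t_r)+\int_r^\infty\mathbb B(t_y)\,dy+\sigma\nu D(r)\mathrm Z. \tag{3}$$
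Write $\sigma_*:=I^{-1/2}$. Regularity of an estimator is meant in the usual sense (van der Vaart, 1998, Section 25.3), along the submodels
$$G_\varepsilon=G+\varepsilon\gamma(G),\qquad\beta_\varepsilon=\beta+\varepsilon a. \tag{4}$$
Here $\gamma$ is smooth with compact support in $(0,1)$ and $a\in\mathbb R^d$, with $a=0$ if $I=\infty$.

**Theorem 1.** *Let $w:(0,1]\to[0,1]$ be nondecreasing and put $\omega(r):=w(t_r)/(1+r)$.*

1. *The process $\omega\sqrt L(\tilde\pi-\pi)$ converges weakly to a tight limit in $\ell^\infty([0,\bar v))$ if and only if*
$$w(t)^2\log\log(1/t)\to0\quad\text{as }t\downarrow0. \tag{5}$$
*The limit is then $\omega\mathbb G_{\sigma_*}$. In particular, $\sqrt L(\tilde\pi-\pi)\leadsto\mathbb G_{\sigma_*}$ in $\ell^\infty([0,\bar r])$ for every $\bar r<\bar v$. The same statements hold for $\hat\pi$ with $\sigma_U$ in place of $\sigma_*$.*

2. *For every $r\in[0,\bar v)$, $\operatorname{var}\mathbb G_{\sigma_*}(r)>0$ and*
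$$\operatorname{var}\mathbb G_{\sigma_U}(r)-\operatorname{var}\mathbb G_{\sigma_*}(r)=(\sigma_U^2-1/I)\,\nu^2D(r)^2\ge0 .$$
*The inequality is strict if $\bar v<\infty$, $\mu_X\ne0$ and $r\ge v_s$.*

3. *For any finite $R\subset[0,\bar v)$, the estimator $(\tilde\pi(r))_{r\in R}$ is regular. The limit law of every regular estimator of $(\pi(r))_{r\in R}$ is that of $(\mathbb G_{\sigma_*}(r))_{r\in R}$ plus an independent vector.*

The statement for $\hat\pi$ with an indicator weight contains Zincenko's theorem. When $I=\infty$, the limit for $\tilde\pi$ is $\mathbb G_0$, the same as if $\beta$ were known.

As an example, take two bidders with uniform values on $[0,1]$, $v_s=0$, and the optimal reserve price $r=1/2$. Then $\operatorname{var}\mathbb G_0(r)=25/288$, $D(r)=5/12$, $\sigma_U^2=5/4$ and $I=\infty$. The asymptotic variance of $\hat\pi(r)$ is therefore $1+2.5\nu^2$ times that of $\tilde\pi(r)$. For an object one standard deviation from the average, the factor is $3.5$.

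### 4.2 The maximal error

Condition (5) excludes positive constant weights, so the maximal error needs a different normalization. Fix any $\underline r\in(v_s,\bar v)$ and, for an estimator $\check\pi$, let
$$\mathcal T_L(\check\pi,\pi):=\sup_{r\ge\underline r}\frac{\sqrt L\,|\check\pi(r)-\pi(r)|}{\kappa\,(r-v_s)} .$$

**Theorem 2.**

1. *For every $x\in\mathbb R$, $\ \mathbb P\{a_L\mathcal T_L(\tilde\pi,\pi)-c_L\le x\}\to\exp(-e^{-x})$.*
2. *The same holds for $\hat\pi$ if $\nu\bar g=0$. If $\nu\bar g>0$, then instead*
$$\mathcal T_L(\hat\pi,\pi)-a_L\leadsto\sqrt{2n(n-1)}\;\bar g\,\nu\,\sigma_U|\mathrm Z| .$$
3. *If $\bar v<\infty$, then for $\check\pi\in\{\tilde\pi,\hat\pi\}$,*
$$\sqrt{\frac{L}{\log\log L}}\;\|\check\pi-\pi\|_{[0,\infty)}\ \overset p\to\ (\bar v-v_s)\sqrt{\frac n{n-1}} .$$

Neither the limit in part 1 nor its normalization involves unknown quantities. No lower bound on $f_V$ and no extreme-value condition on its tail is required.

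### 4.3 Minimax optimality

I now ask whether another estimator could avoid the factor $\sqrt{\log\log L}$, for instance by exploiting smoothness. Fix $(F_V,F_X,\beta)$. For another value distribution $F$, let $\pi_F$ be its revenue function and $\mathbb P_F$ the law of the sample. Consider two neighborhoods of $F_V$:

- $\mathcal N$ contains all distributions with density between $f_V/2$ and $2f_V$.
- $\mathcal N_L$ contains those with density $[1+\rho(F_V)]f_V$, where $\int_0^1\rho=0$ and $\rho$ has Lipschitz constant at most $L^{-1/3}$.

For large $L$, $\mathcal N_L\subset\mathcal N$. The members of $\mathcal N_L$ satisfy Assumption 1, and they satisfy Zincenko's assumption whenever $F_V$ does. Let $\mathcal L_L(\check\pi,F)$ be either of the losses
$$\frac{\mathcal T_L(\check\pi,\pi_F)}{a_L}\qquad\text{or, if }\bar v<\infty,\qquad\frac{\sqrt L\,\|\check\pi-\pi_F\|_{[0,\infty)}}{\kappa(\bar v-v_s)a_L}.$$

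**Theorem 3.**

1. *For $c>1$, $\ \sup_{F\in\mathcal N}\mathbb P_F\{\mathcal L_L(\tilde\pi,F)>c\}\to0$.*
2. *For $0<c<1$, $\ \inf_{\check\pi}\sup_{F\in\mathcal N_L}\mathbb P_F\{\mathcal L_L(\check\pi,F)>c\}\to1$. The infimum is over all estimators, including those that know $\beta$, $F_X$ and the center $F_V$.*

The rate and the constant in Theorem 2 are thus exact for every class between $\mathcal N_L$ and $\mathcal N$. In particular, no estimator achieves the parametric rate over all reserve prices, locally uniformly in the value distribution.

### 4.4 Inference on the expected revenue

Fix $\alpha\in(0,1)$. Theorem 2 gives the closed-form band
$$\mathrm{CB}^{G}(r):=\Big[\tilde\pi(r)\pm\frac{\kappa(r-v_s)\{c_L-\log[-\log(1-\alpha)]\}}{a_L\sqrt L}\Big],\qquad r\ge\underline r .$$

Extreme-value approximations are known to converge slowly, so I also give a band based on Theorem 1. Take $w:=1/\lambda$ with $w(0):=0$, and define
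$$\tilde t_r:=G_{\tilde\beta}(\log r),\qquad\tilde m(u):=\frac{H(G_{\tilde\beta}(u-h))-H(G_{\tilde\beta}(u))}h,$$
$$\tilde D(r):=(r-v_s)\tilde m(\log r)+\frac1L\sum_lW_l(\tilde\beta)\mathbf 1\{W_l(\tilde\beta)>r\}.$$
Let $\mathbb G^*$ be the process (3) on $[0,\infty)$ with $t_r$, $D$ and $\sigma\nu$ replaced by $\tilde t_r$, $\tilde D$ and $(\bar X^\top\hat\Sigma^{-1}\bar X/\hat J)^{1/2}$, reading $H'(0)\mathbb B(0)$ as zero. Let $\hat c$ be the $(1-\alpha)$-quantile, given the data, of
$$\sup_{r\ge0}\frac{w(\tilde t_r)|\mathbb G^*(r)|}{1+r}.$$
It can be computed by simulating $(\mathbb B,\mathrm Z)$. Set
$$\mathrm{CB}(r):=\Big[\tilde\pi(r)\pm\frac{\hat c\,(1+r)\,\lambda(\max\{\tilde t_r,1/L\})}{\sqrt L}\Big],\qquad r\ge0 .$$

**Proposition 1.**

1. *$\mathbb P\{\pi(r)\in\mathrm{CB}^G(r)\ \forall r\ge\underline r\}\to1-\alpha$. If this band is centered at $\hat\pi$ instead and $\nu\bar g>0$, its coverage tends to zero.*
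2. *$\mathbb P\{\pi(r)\in\mathrm{CB}(r)\ \forall r\ge0\}\to1-\alpha$, and $\mathrm{CB}$ has width $O_p(L^{-1/2})$ uniformly on $[0,\bar r]$ for each $\bar r<\bar v$.*

## 5 Concluding remarks

One adaptive update of the homogenizing regression gives a revenue estimator that is efficient at each reserve price and has the smallest possible maximal error, including the constant. It also permits simultaneous inference without specifying an interval of reserve prices in advance.

The results are asymptotic and, apart from Theorem 3, concern a fixed data-generating process. When $\bar g>0$, the bound on the first-step variance improves only by a factor $\log L$, so moderate samples may show only part of the efficiency gain. I have not studied finite-sample performance or a data-driven choice of $h$.

## Appendix: Proofs

Besides standard Donsker and Glivenko–Cantelli theorems and the law of the iterated logarithm (LIL), I use four published results.

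**(R1)** (Komlós, Major and Tusnády, 1975.) The uniform empirical process of $L$ observations can be coupled with a Brownian bridge so that their uniform distance is $O_p(\log L/\sqrt L)$.

**(R2)** (Darling and Erdős, 1956; see also Jaeschke, 1979.) Let $\mathbb O$ be the continuous centered Gaussian process with covariance $e^{-|y-y'|}$. As $T\to\infty$,
$$\mathbb P\Big\{\sqrt{2\log T}\sup_{[0,T]}|\mathbb O|\le x+2\log T+\tfrac12\log\log T-\log\Gamma(\tfrac12)\Big\}\to\exp(-2e^{-x}).$$
Without the absolute value, the limit is $\exp(-e^{-x})$.

**(R3)** (Relative deviations; Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1.) For a VC class of sets and the empirical measure $\mathbb P_L$, there is a $C$ such that w.p.a.1 every set $A$ in the class satisfies
$$|\mathbb P_LA-\mathbb PA|\le C\big\{\sqrt{\mathbb PA\,\log L/L}+\log L/L\big\}.$$

**(R4)** (Huber, 1981, Theorem 4.2.) Whether finite or not, $I$ is the supremum of $[\mathbb E\phi'(U)]^2/\mathbb E\phi(U)^2$ over compactly supported $C^1$ functions $\phi$ with $\mathbb E\phi(U)^2>0$.

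**Additional notation.** The variables $T_l:=G(U_l)$ are i.i.d. uniform. Put $E_L(t):=L^{-1}\sum_l\mathbf 1\{T_l<t\}$, so that $G_\beta=E_L\circ G$ almost surely. Define
$$\alpha_L(t):=\sqrt L[E_L(t)-t],\qquad A_L(t):=\frac{\alpha_L(t)}{\sqrt t},\qquad R_L(t):=2\sqrt L\,\big|\sqrt{E_L(t)}-\sqrt t\big|,$$
and the thresholds $t_-:=(\log L)^4/L$ and $t_+:=(\log L)^{-4}$. By (1) and (2),
$$\sqrt L[\hat\pi_b(r)-\pi(r)]=(r-v_s)\Delta_b(\log r)+M_b(r), \tag{A.1}$$
where
$$\Delta_b:=\sqrt L\,[H\circ G_b-H\circ G],\qquad M_b(r):=\frac1{\sqrt L}\sum_l\big[(W_l(b)-r)_+-\mathbb E(W-r)_+\big].$$

Two facts are used repeatedly. First, $\mathbb EW^2<\infty$, because $W^2\le\sum_{i<j}V_iV_j$. Second, $H\circ G$ has derivative $-m$, and $m$ is bounded by $n\|g\|_{\mathbb R}$ and Lipschitz on $(-\infty,\bar u)$. The factor $F_V^{n-1}$ in $m$ removes any jump of $g$ at $\underline u$.

### A.1 Auxiliary lemmas

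The first lemma is deterministic.

**Lemma A.1.**

1. *$s^2\le q(s)\le\binom n2s^2$, and $\sqrt G$ is Lipschitz on $\mathbb R$.*
2. *The function $k(t):=\sqrt tH'(t)$ extends to a Hölder function of order $1/n$ on $[0,1]$, with $0\le k\le k(0)=\kappa$. Hence $|H(t')-H(t)|\le2\kappa|\sqrt{t'}-\sqrt t|$. If $|t'/t-1|\le1/2$, then also*
$$|H(t')-H(t)-H'(t)(t'-t)|\le C\,|t'/t-1|^{1/n}\,|t'-t|/\sqrt t. \tag{A.2}$$
3. *Let $\Phi$ be a smooth diffeomorphism of $[0,1]$ that is the identity near $0$ and $1$, and let $\tau:=q^{-1}\circ\Phi\circ q$. The value density $\tau'(1-F_V)f_V$ satisfies Assumption 1. Under it, $U$ has survival function $\Phi\circ G$ and density $\Phi'(G)f_U$.*

The second lemma concerns the uniform empirical process only.

**Lemma A.2.**

1. *$\sup_{t\ge t_-}|A_L(t)|/\sqrt{\lambda(t)}=O_p(1)$.*
2. *$\mathbb P\{a_L\|A_L\|_{[t_-,t_+]}-c_L\le x\}\to\exp(-e^{-x})$. For each sign, $\sup_{[t_-,t_+]}(\pm A_L)=a_L+o_p(1)$.*
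3. *$\|R_L\|_{[0,4t_-]}=O_p(a_L^{1/2})$ and $\|R_L\|_{[0,1]}=[1+o_p(1)]a_L$.*

The third lemma tracks the effect of estimated slopes into the extreme tail.

**Lemma A.3.** *Let $b$ be any estimator. Put $\delta:=b-\beta$ and $\eta:=c_X\|\delta\|_2$, where $c_X$ bounds $\|X\|_2$. In parts 2 and 3, suppose $\delta=O_p(L^{-1/2})$.*

1. *For any bounded density $g$, almost surely, for all $u$ and all $r_0\ge0$,*
$$|\Delta_b(u)|\le\kappa\max_\pm R_L(G(u\pm\eta))+n\|g\|_{\mathbb R}\sqrt L\,\eta,$$
$$\|M_b\|_{[r_0,\infty)}\le\int_{r_0}^\infty|\alpha_L(t_y)|\,dy+\sqrt L\,\eta e^\eta\,\frac1L\sum_lW_l\mathbf 1\{W_l>r_0e^{-\eta}\}.$$
2. *Uniformly on $\{u:G(u)<t_-\}$, $\Delta_b(u)=O_p(a_L^{1/2})$. Uniformly on $\{u:G(u)\ge t_-\}$, $G_b(u)/G(u)\overset p\to1$ and*
$$\Delta_b(u)=k(G(u))A_L(G(u))-m(u)\mu_X^\top\sqrt L\,\delta+o_p(1/a_L).$$
3. *Uniformly in $r\ge0$, $M_b(r)=O_p(1)$ and*
$$M_b(r)=M_\beta(r)-\mathbb E[W\mathbf 1\{W>r\}]\mu_X^\top\sqrt L\,\delta+o_p(1).$$
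*Uniformly on $\{r:t_r\le t_+\}$, $M_b(r)=o_p(1/a_L)$.*

### A.2 Proofs of the results in the main text

#### Proof of Lemma 1

Define
$$f_h:=K_h*f_U,\qquad s_h:=\frac{-f_h'}{f_h+h},\qquad\psi_h:=K_h*s_h,\qquad J_h:=\int\frac{(f_h')^2}{f_h+h}.$$

*Step 1: population quantities.* Fubini's theorem and Jensen's inequality give
$$\mathbb E\psi_h'(U)=-\int s_hf_h'=J_h,\qquad\mathbb E\psi_h(U)^2\le\int s_h^2f_h\le J_h. \tag{A.3}$$
For a compactly supported $C^1$ function $\phi\not\equiv0$, integration by parts and the Cauchy–Schwarz inequality give
$$J_h\ge\frac{[\mathbb E\phi'(U+h\mathrm Z)]^2}{\mathbb E\phi(U+h\mathrm Z)^2+h\int\phi^2}. \tag{A.4}$$
Hence $\liminf J_h\ge I$ by (R4). If $I<\infty$, integration by parts yields $\mathbb E[\psi_h(U)\psi(U)]=J_h$, so
$$0\le\mathbb E[\psi_h(U)-\psi(U)]^2\le I-J_h .$$
Thus $J_h\to I$ in all cases, and $\psi_h(U)\to\psi(U)$ in mean square when $I<\infty$.

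Now suppose $\bar g>0$. Then $\bar u<\infty$ and $f_U(\bar u-y)=\theta y+O(y^2)$ as $y\downarrow0$, with $\theta:=n(n-1)\bar g^2$. Fix a small $y_0>0$. Using smooth cutoffs, choose $\phi$ such that:

- $\phi(\bar u-y)=1/y$ for $y\in[2h^{1/3},y_0]$;
- $\phi(\bar u-y)=0$ for $y\notin[h^{1/3},2y_0]$;
- $|\phi^{(j)}(\bar u-y)|\le Cy^{-1-j}$ for $y>0$ and $j\le2$.

Both $\mathbb E\phi'(U)$ and $\mathbb E\phi(U)^2$ equal $(\theta/3)\log(1/h)+O(1)$. The functions $\phi'$ and $\phi^2$ have Lipschitz constants $O(1/h)$, so adding $h\mathrm Z$ to $U$ changes these expectations by $O(1)$. Also $h\int\phi^2=o(1)$. By (A.4),
$$J_h\ge(\theta/3)\log(1/h)-O(1). \tag{A.5}$$
In particular, $I=\infty$.

*Step 2: the estimated score.* Let $\hat\delta:=\hat\beta-\beta=O_p(L^{-1/2})$, so that $\max_l|\hat U_l-U_l|=O_p(L^{-1/2})$. Since $f_U$ is bounded, the empirical c.d.f. of the $\hat U_l$ is uniformly within $O_p(L^{-1/2})$ of $1-G$. Integration by parts then gives
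$$\|\hat f^{(j)}-f_h^{(j)}\|_{\mathbb R}=O_p(L^{-1/2}h^{-1-j}),\qquad j=0,1.$$
We have $\|f_h'\|_{\mathbb R}\le C/h$, and the denominators $\hat f+h$ and $f_h+h$ are at least $h$. Therefore $\|s_h\|_{\mathbb R}\le Ch^{-2}$ and
$$\|-\hat f'/(\hat f+h)-s_h\|_{\mathbb R}=O_p(L^{-1/2}h^{-4}).$$
Convolving with $K_h^{(j)}$ yields, for $j\le2$,
$$\|\psi_h^{(j)}\|_{\mathbb R}\le Ch^{-2-j},\qquad\|\hat\psi^{(j)}-\psi_h^{(j)}\|_{\mathbb R}=O_p(L^{-1/2}h^{-4-j}). \tag{A.6}$$

*Step 3: the update.* Put $e_L:=L^{-1/2}h^{-5}=L^{-1/22}$ and
$$N_L:=\frac1L\sum_l(X_l-\bar X)\psi_h(U_l),\qquad Y_L(u):=\frac1L\sum_l(X_l-\bar X)\mathbf 1\{U_l\le u\}.$$
The function $Y_L$ has compact support and mean zero given the covariates. Thus
$$\mathbb E\int\|Y_L\|_2\le CL^{-1/2}\int\sqrt{G(1-G)}.$$
The last integral is finite, because the moment condition gives $U$ exponential tails. Consequently
$$\frac1L\sum_l(X_l-\bar X)\hat\psi(U_l)-N_L=-\int(\hat\psi'-\psi_h')Y_L=O_p(L^{-1/2}e_L).$$

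As in (A.3), $\hat J=L^{-1}\sum_l\hat\psi'(\hat U_l)$. By (A.3), (A.6) and Chebyshev's inequality,
$$\hat J=J_h+O_p(e_L),\qquad\frac1L\sum_l(X_l-\bar X)X_l^\top\hat\psi'(U_l)=J_h\hat\Sigma+O_p(e_L).$$
Expand $\hat\psi(U_l-X_l^\top\hat\delta)$ around $U_l$. The remainder is $O_p(L^{-1}h^{-4})$ uniformly in $l$, so
$$\frac1L\sum_l(X_l-\bar X)\hat\psi(\hat U_l)=N_L-\hat J\hat\Sigma\hat\delta+O_p(L^{-1/2}e_L).$$
The OLS error therefore cancels:
$$\sqrt L(\tilde\beta-\beta)=\hat J^{-1}\hat\Sigma^{-1}\big[\sqrt LN_L+O_p(e_L)\big].$$

By (A.3), $\mathbb E\|\sqrt LN_L\|_2^2\le CJ_h$, so the right side is $O_p(J_h^{-1/2})$. Together with $J_h\to I$ and (A.5), this proves parts 2 and 3 and the claim on $\hat J$. If $I<\infty$, mean-square convergence allows $\psi_h$ to be replaced by $\psi$ in $\sqrt LN_L$. Since $\mathbb E\psi(U)=0$, $\bar X$ may then be replaced by $\mu_X$, which proves part 1. ∎

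**Remark A.1.** The bound $\tilde\beta-\beta=O_p(L^{-1/2})$ holds uniformly over $\mathcal N$. Steps 2 and 3 use only upper bounds on $\|f_U\|_{\mathbb R}$, $\sigma_U^2$ and $\int\sqrt{G(1-G)}$, and a positive lower bound on $J_h$. The upper bounds are uniform because every density of $U$ generated by $\mathcal N$ is at most $2^nf_U$. For the lower bound, apply (A.4) with a fixed $\phi$ such that $|\phi'|\le1$ and $\phi'=1$ on an interval containing $U+h\mathrm Z$ with probability at least $3/4$ throughout $\mathcal N$.

#### Proof of Theorem 1

**1.** Let $(b,\sigma)$ be $(\tilde\beta,\sigma_*)$ or $(\hat\beta,\sigma_U)$, and define
$$\chi_r(y):=(r-v_s)H'(t_r)\mathbf 1\{y>r\}+(y-r)_+ .$$
For fixed $\bar r<\bar v$, (A.1) and Lemma A.3 give, uniformly on $[0,\bar r]$,
$$\sqrt L[\hat\pi_b(r)-\pi(r)]=\frac1{\sqrt L}\sum_l[\chi_r(W_l)-\mathbb E\chi_r(W)]-D(r)\mu_X^\top\sqrt L\,\delta+o_p(1). \tag{A.7}$$
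The classes $\{\mathbf 1\{\cdot>r\}\}$ and $\{(\cdot-r)_+\}$ are VC-subgraph with square-integrable envelopes, and the coefficient in $\chi_r$ is bounded on $[0,\bar r]$. The first term therefore converges weakly to $\mathbb G_0$.

The variable $\mu_X^\top\sqrt L\delta$ is asymptotically linear with variance $\nu^2\sigma^2$, by Lemma 1 or the usual OLS expansion. Its influence function is either zero or a linear function of $X-\mu_X$ times a function of $U$. It is thus uncorrelated with every $\chi_r(W)$. This proves convergence to $\mathbb G_\sigma$ on $[0,\bar r]$.

Suppose (5) holds. Then $w(t_-)a_L^{1/2}\to0$, and Lemmas A.2.1 and A.3 give
$$\|\omega\sqrt L(\hat\pi_b-\pi)\|_{(\bar r,\bar v)}\le O_p(1)\sup_{t\le t_{\bar r}}w(t)\sqrt{\lambda(t)}+o_p(1),$$
where the stochastic terms do not depend on $\bar r$. The supremum on the right tends to zero as $\bar r\uparrow\bar v$. By the LIL, $\|\omega\mathbb G_\sigma\|_{(\bar r,\bar v)}\to0$ almost surely as well. Both processes are thus uniformly approximated by their truncations to $[0,\bar r]$. Tightness of the limit and weak convergence on $[0,\bar v)$ follow.

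Conversely, a tight limit must have the finite-dimensional laws of $\omega\mathbb G_\sigma$. The path properties used next can be checked on a countable set of reserve prices, so they carry over to any such limit. As $r\uparrow\bar v$, almost surely
$$\frac{\mathbb G_\sigma(r)}{1+r}=[c_0+o(1)]\frac{\mathbb B(t_r)}{\sqrt{t_r}}+O(1)$$
for a constant $c_0>0$. If $w(0+)>0$, the LIL makes $\omega\mathbb G_\sigma$ unbounded, which is impossible.

If $w(0+)=0$, the variance of $\omega(r)\mathbb G_\sigma(r)$ tends to zero as $r\uparrow\bar v$. A tight Gaussian process has uniformly continuous paths in its standard-deviation semimetric (van der Vaart and Wellner, 1996, Example 1.5.10). Its paths must therefore tend to zero. Suppose that $w(x_j)^2\lambda(x_j)\ge c>0$ along some $x_j\downarrow0$. Monotonicity of $w$ and (R2), with the time change in the proof of Lemma A.2, give
$$\sup_{x_j\le t\le\sqrt{x_j}}w(t)\frac{|\mathbb B(t)|}{\sqrt t}\ \ge\ w(x_j)\sqrt{2\lambda(x_j)}\,[1+o_p(1)]\ \ge\ \sqrt{2c}\,[1+o_p(1)].$$
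This is a contradiction, so (5) is necessary.

**2.** We have $\operatorname{var}\mathbb G_\sigma(r)=\operatorname{var}\chi_r(W)+\sigma^2\nu^2D(r)^2$. The first term is positive, since $\chi_r$ is strictly increasing on $(r,\infty)$ and $W$ has positive, nonatomic mass there.

If $I<\infty$, then $1=\mathbb E[(U-\mathbb EU)\psi(U)]\le\sigma_U\sqrt I$. Equality requires $U$ to be normal, which is impossible when $\bar v<\infty$. If $I=\infty$, then $\sigma_U^2>0=1/I$. Finally, $D(r)>0$ on $[v_s,\bar v)$.

**3.** By Lemma A.1.3, the submodels (4) lie in the model for small $|\varepsilon|$. They are differentiable in quadratic mean with scores $\gamma'(G(U))+a^\top X\psi(U)$. Here I use that $\gamma'\circ G$ is bounded and uniformly continuous, and that a location family with finite information is differentiable in quadratic mean. By (1), the derivative of $\pi(r)$ along (4) is
$$(r-v_s)H'(t_r)\gamma(t_r)+\int_r^\infty\gamma(t_y)\,dy=\mathbb E[\chi_r(W)\gamma'(G(U))].$$

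By (A.7), $\tilde\pi(r)$ has influence function
$$\varphi_r:=\chi_r(W)-\mathbb E\chi_r(W)-D(r)\mu_X^\top\Sigma_X^{-1}(X-\mu_X)\psi(U)/I,$$
where the last term is absent if $I=\infty$. Its inner product with $\gamma'(G(U))$ is the derivative above.

When $I<\infty$, the identities $\mathbb E[\mathbf 1\{U>u\}\psi(U)]=f_U(u)$ and $H'(G)f_U=m$ give $\mathbb E[\chi_r(W)\psi(U)]=D(r)$. Hence
$$\mathbb E[\varphi_r\,a^\top X\psi(U)]=a^\top\mu_XD(r)-D(r)\mu_X^\top a=0 .$$
Thus $\varphi_r$ is a gradient of $\pi(r)$. The functions $\gamma'(G(U))$ are dense among centered square-integrable functions of $U$, so $\varphi_r$ lies in the closure of the linear space of scores. It is therefore the efficient influence function. The claims follow from the convolution theorem and the characterization of efficient estimators by their influence function (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). ∎

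#### Proof of Theorem 2

**1 and 2.** Let $b\in\{\tilde\beta,\hat\beta\}$, and split $r\ge\underline r$ according to the value of $t_r$. By Lemmas A.2.1 and A.3, the range $t_r>t_+$ contributes $O_p(\sqrt{\lambda(t_+)})$ to $\mathcal T_L$, and the range $t_r<t_-$ contributes $O_p(a_L^{1/2})$. Both are $o_p(a_L)$.

For the middle range, I claim that $m(u)=n\bar g+O(G(u)^{1/4})$ as $u\uparrow\bar u$. Write $S(u):=1-F_V(e^u)\le\sqrt{G(u)}$. If $\bar g>0$, then $\bar u-u=O(S(u))$, and the claim follows because $m$ is Lipschitz. If $\bar g=0$, then $g$ is Lipschitz on $(\underline u,\infty)$ with some constant $C$, so
$$S(u)\ge\int_0^\infty(g(u)-Cy)_+\,dy=\frac{g(u)^2}{2C}.$$
The claim follows again.

Also $k(t)=\kappa+O(t^{1/n})$. Lemma A.3 now yields, uniformly over $t_-\le t_r\le t_+$,
$$\frac{\sqrt L[\hat\pi_b(r)-\pi(r)]}{\kappa(r-v_s)}=A_L(t_r)-\xi_L+o_p(1/a_L),\qquad\xi_L:=\frac{n\bar g}\kappa\,\mu_X^\top\sqrt L\,\delta .$$
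For large $L$, $t_r$ takes every value in $[t_-,t_+]$ as $r$ ranges over $[\underline r,\infty)$. By Lemma A.2.2, this range determines the supremum w.p.a.1. Therefore
$$\mathcal T_L(\hat\pi_b,\pi)=\|A_L-\xi_L\|_{[t_-,t_+]}+o_p(1/a_L).$$

If $\nu\bar g=0$, then $\xi_L=0$. If $\bar g>0$ and $b=\tilde\beta$, then $\xi_L=O_p((\log L)^{-1/2})=o_p(1/a_L)$ by Lemma 1.3. In both cases Lemma A.2.2 gives the Gumbel limit.

In the remaining case $b=\hat\beta$, and the one-sided statements of Lemma A.2.2 give
$$\|A_L-\xi_L\|_{[t_-,t_+]}=a_L+|\xi_L|+o_p(1).$$
Since $n/\kappa=\sqrt{2n(n-1)}$ and $\mu_X^\top\sqrt L\delta\leadsto\nu\sigma_U\mathrm Z$, part 2 follows.

**3.** For both estimators and every choice of $\underline r$, $\mathcal T_L/a_L\overset p\to1$. The error is $O_p(L^{-1/2})$ on $[0,\underline r]$ by Theorem 1, and it is zero for $r\ge\bar ve^\eta$. Hence
$$\kappa(\underline r-v_s)\mathcal T_L\le\sqrt L\,\|\hat\pi_b-\pi\|_{[0,\infty)}\le\kappa(\bar ve^\eta-v_s)\mathcal T_L+O_p(1).$$
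Divide by $a_L$, let $L\to\infty$, and then let $\underline r\uparrow\bar v$. ∎

#### Proof of Theorem 3

**1.** Take any sequence of distributions in $\mathcal N$. By Remark A.1, $\sqrt L\eta=O_p(1)$. The law of $R_L$ does not depend on the distribution, and
$$\mathbb E\int_0^\infty|\alpha_L(t_y)|\,dy\le\int_0^\infty\sqrt{t_y}\,dy\le C\,\mathbb EV.$$
Lemmas A.2.3 and A.3.1 therefore give $\|\Delta_{\tilde\beta}\|_{\mathbb R}\le\kappa a_L[1+o_p(1)]$ and $\|M_{\tilde\beta}\|_{[0,\infty)}=O_p(1)$. By (A.1), this settles the first loss.

For the second loss, note that w.p.a.1 $G(u\pm\eta)$ is bounded away from zero on $u\le\log\underline r$. Since $R_L\le2|A_L|$, Lemma A.3.1 shows that the error on $[0,\underline r]$ is $O_p(L^{-1/2})$. The upper bound in the proof of Theorem 2.3 then applies.

**2.** The proof hides about $\log L/\log\log L$ signs at separate scales of the upper tail. An estimator with loss at most $c$ would reveal all of them, and this turns out to be impossible.

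*Step 1: construction.* Fix $c_1\in(c,1)$ and $\zeta>0$ with $\varrho:=c_1^2(1+\zeta)^3<1$. Choose $Q>1$ and a smooth $\gamma$ with compact support in $(1/Q,Q)$ such that $\gamma(1)=1$ and $\int(\gamma')^2\le1+\zeta$. To obtain one, mollify and rescale the piecewise linear function through $(2/Q,0)$, $(1,1)$ and $(Q/2,0)$. The integral of its squared derivative tends to $1$ as $Q\to\infty$.

Let $p:=\lfloor\log L/\log\log L\rfloor$ and $\varepsilon:=c_1a_L/\sqrt L$. For $j=1,\dots,p$, put $x_j:=Q^{-2(p+j)}$ and $B_j:=(x_j/Q,Qx_j)$. These intervals are disjoint. Uniformly in $j$, $x_j\to0$ and $x_j=L^{-o(1)}$. For $\theta\in\{-1,1\}^p$, define
$$\Phi_\theta(t):=t+\varepsilon\sum_j\theta_j\sqrt{x_j}\,\gamma(t/x_j),\qquad z_j(t):=\varepsilon x_j^{-1/2}\gamma'(t/x_j).$$
Then $\Phi_\theta'=1+\sum_j\theta_jz_j$. Each $z_j$ is supported in $B_j$, with $\int z_j=0$ and $\int z_j^2\le(1+\zeta)\varepsilon^2$.

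The function $e:=\Phi_\theta-\mathrm{id}$ and its first two derivatives are uniformly at most $L^{-1/2+o(1)}$. For large $L$, Lemma A.1.3 thus provides a map $\tau_\theta$ and a value distribution $F_\theta$. With $t=q(s)$,
$$\tau_\theta(s)-s=e(t)\int_0^1(q^{-1})'(t+ye(t))\,dy .$$
On $\bigcup_jB_j$, the first three derivatives of $q^{-1}$ are bounded by $Ct^{-5/2}=L^{o(1)}$. Hence $\|\tau_\theta''\|_{[0,1]}\le L^{-1/2+o(1)}$. Taking $\rho(x)=\tau_\theta'(1-x)-1$ shows that every $F_\theta$ belongs to $\mathcal N_L$ for large $L$.

*Step 2: small loss reveals every sign.* Choose $r_j$ with $t_{r_j}=x_j$. Then $\min_jr_j\to\bar v$. We have $|e(t)|\le C\varepsilon\sqrt t$ and $\int_0^\infty\sqrt{t_y}\,dy<\infty$, so the integral in (1) changes by $o(\varepsilon)$ at $r_j$. By (A.2), uniformly in $j$ and $\theta$,
$$\pi_{F_\theta}(r_j)-\pi(r_j)=\theta_j\,\kappa(r_j-v_s)\,\varepsilon\,[1+o(1)].$$
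For either loss, $\mathcal L_L(\check\pi,F_\theta)\le c$ implies
$$|\check\pi(r_j)-\pi_{F_\theta}(r_j)|\le(c/c_1)\,\kappa(r_j-v_s)\,\varepsilon\,[1+o(1)].$$
For large $L$, it follows that $\check\theta_j:=\operatorname{sign}[\check\pi(r_j)-\pi(r_j)]$ equals $\theta_j$ for every $j$.

*Step 3: the signs cannot all be recovered.* The likelihood ratio of $\mathbb P_{F_\theta}$ with respect to $\mathbb P=\mathbb P_{F_V}$ is $\prod_j\Lambda_j^{\theta_j}$, where $\Lambda_j^\pm:=\prod_l[1\pm z_j(T_l)]$. For any possibly randomized $\check\theta$,
$$2^{-p}\sum_\theta\mathbb P_{F_\theta}(\check\theta=\theta)\le\mathbb E\prod_j\tfrac12\max\{\Lambda_j^+,\Lambda_j^-\}. \tag{A.8}$$
Let $\mathbb E'$ denote expectation given which interval $B_j$, if any, contains each $T_l$. Conditionally, the factors in (A.8) are independent and $\mathbb E'\Lambda_j^\pm=1$. The $j$th factor therefore has conditional mean $1-\frac12\mathbb E'\min\{\Lambda_j^+,\Lambda_j^-\}$.

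Let $n_j$ count the $T_l$ in $B_j$, and put
$$v_j:=\mathbb E'\sum_lz_j(T_l)^2=\frac{n_j}{|B_j|}\int z_j^2 .$$
For small $|x|$, $\log(1+x)\ge x-(1+\zeta)x^2/2$. The variables $z_j(T_l)$ are uniformly small, conditionally independent and centered. Jensen's inequality thus gives
$$\mathbb E'\min\{\Lambda_j^+,\Lambda_j^-\}\ge\exp\Big\{-\mathbb E'\Big|\sum_lz_j(T_l)\Big|-\frac{1+\zeta}2v_j\Big\}\ge\exp\Big\{-\sqrt{v_j}-\frac{1+\zeta}2v_j\Big\}.$$

Since $L|B_j|=L^{1-o(1)}$, Chebyshev's inequality and a union bound show that w.p.a.1 $n_j\le(1+\zeta)L|B_j|$ for all $j$. On this event $v_j\le(1+\zeta)^2c_1^2a_L^2$, and the last display is at least $(\log L)^{-\varrho-o(1)}$. The right side of (A.8) is therefore at most
$$o(1)+\exp\{-\tfrac12\,p\,(\log L)^{-\varrho-o(1)}\}\to0 .$$
This bound does not depend on the estimator. Together with Step 2, it proves the claim. ∎

#### Proof of Proposition 1

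**1.** This follows from Theorem 2, since $(c_L+x)/a_L=a_L+o(1)$ for fixed $x$.

**2.** The weight $w=1/\lambda$ satisfies (5). Put $\tilde\omega(r):=w(\max\{\tilde t_r,1/L\})/(1+r)$. The band covers $\pi$ exactly when $\|\tilde\omega\sqrt L(\tilde\pi-\pi)\|_{[0,\infty)}\le\hat c$.

On $\{t_r\ge t_-\}$, Lemma A.3.2 gives $\tilde t_r/t_r\overset p\to1$ uniformly, and hence $\tilde\omega/\omega\overset p\to1$ uniformly. On $\{t_r<t_-\}$, monotonicity gives $\tilde t_r\le2t_-$ w.p.a.1. With either weight, the weighted error there is $O_p(a_L^{-2}a_L^{1/2})$. By Theorem 1,
$$\|\tilde\omega\sqrt L(\tilde\pi-\pi)\|_{[0,\infty)}\leadsto\mathcal M:=\|\omega\mathbb G_{\sigma_*}\|_{[0,\bar v)}.$$

Now build $\mathbb G^*$ and $\mathbb G_{\sigma_*}$ from the same $(\mathbb B,\mathrm Z)$, and compare the three weighted terms of (3).

- We have $\sup_r|\tilde t_r-t_r|\overset p\to0$. The functions $w$ and $wH'\mathbb B$ are continuous on $[0,1]$, the latter almost surely by the LIL. This handles the first term and the weight.
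- The conditional mean of $\int_0^\infty|\mathbb B(\tilde t_y)-\mathbb B(t_y)|\,dy$ is at most $\int_0^\infty|\tilde t_y-t_y|^{1/2}dy$. This integral is $o_p(1)$: the integrand vanishes uniformly, $\tilde t_y\le E_L(t_{y/2})$ for all $y$ w.p.a.1, and $\mathbb E\sqrt{E_L(t_{y/2})}\le\sqrt{t_{y/2}}$ is integrable.
- Uniformly in $u$, $\tilde m(u)=h^{-1}\int_{u-h}^um+O_p(a_L/(h\sqrt L))$. So $\tilde m$ is bounded in probability on $\mathbb R$ and uniformly consistent on $u<\bar u$. For $r\ge\bar v$, $w(\tilde t_r)\overset p\to0$ uniformly. The truncated mean in $\tilde D$ is uniformly consistent by the Glivenko–Cantelli argument in the proof of Lemma A.3.3. Lemma 1 gives consistency of the estimate of $\sigma_*\nu$.

The simulated supremum therefore differs from $\mathcal M$ by $o_p(1)$, so its conditional law converges in probability to the law of $\mathcal M$.

As the norm of a tight centered Gaussian element, $\mathcal M$ has a c.d.f. that is positive and log-concave on $(0,\infty)$ (Borell, 1974). It is therefore continuous there, and Theorem 1.2 excludes an atom at zero. Coverage tends to $1-\alpha$ by the standard quantile argument (van der Vaart, 1998, Lemma 23.3). The width claim follows from $\hat c=O_p(1)$ and $\tilde t_{\bar r}\overset p\to t_{\bar r}>0$. ∎

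## Supplementary Material: Proofs of Auxiliary Lemmas

#### Proof of Lemma A.1

**1.** The number $q(s)$ is the probability of at least two successes in $n$ trials with success probability $s$. Considering one pair of trials gives the lower bound, and a union bound over pairs gives the upper bound. Since $q'(s)=n(n-1)s(1-s)^{n-2}$, we have $(\sqrt q)'\le\binom n2$. Boundedness of $g$ then makes $\sqrt G$ Lipschitz.

**2.** Differentiation gives $H'(q(s))=(1-s)/[(n-1)s]$, so
$$k(q(s))=\frac{1-s}{n-1}\sqrt{q(s)/s^2}.$$
The ratio $q(s)/s^2$ is a polynomial with values in $[1,\binom n2]$, equal to $\binom n2$ at zero. Thus $k\circ q$ is smooth and $0\le k\le k(0)=\kappa$. For $s<s'$,
$$q(s')-q(s)\ge n(n-1)\int_s^{s'}(x-s)(s'-x)^{n-2}dx=(s'-s)^n .$$
Hence $q^{-1}$ and $k$ are Hölder of order $1/n$.

Integrating $H'(t)\le\kappa/\sqrt t$ gives the first inequality. For $t^*$ between $t$ and $t'$,
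$$\sqrt t\,|H'(t^*)-H'(t)|=|k(t^*)\sqrt{t/t^*}-k(t)|\le C|t'/t-1|^{1/n},$$
which gives (A.2).

**3.** The map $\tau$ is a smooth diffeomorphism, because $q$ is one on $(0,1)$ and $\Phi$ is the identity near the endpoints. The new value distribution has survival function $\tau(1-F_V)$, and $q\circ\tau=\Phi\circ q$. The density $g$ is multiplied by a bounded, positive Lipschitz function, so Assumption 1 is preserved. ∎

#### Proof of Lemma A.2

By (R1), on $t\ge t_-$ the process $A_L$ may be replaced by $\mathbb B(t)/\sqrt t$ with uniform error $O_p(1/\log L)$. Part 1 then follows from the LIL.

For part 2, write $\mathbb B(t)=\mathbb W(t)-t\mathbb W(1)$ for a Brownian motion $\mathbb W$. On $t\le t_+$, the second term contributes $O_p((\log L)^{-2})$ after division by $\sqrt t$. The process $y\mapsto e^y\mathbb W(e^{-2y})$ has the law of $\mathbb O$, and $[t_-,t_+]$ corresponds to an interval of length
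$$T=\tfrac12\log(t_+/t_-)=\tfrac12[1+o(1)]\log L .$$
Thus $\sqrt{2\log T}=a_L-[\log2+o(1)]/a_L$. The threshold for the supremum in (R2) becomes $[c_L+x-\log2+o(1)]/a_L$. Replacing $x$ by $x+\log2$ proves the first claim. The one-sided version of (R2) proves the second.

For part 3, use the identity
$$R_L(t)=\frac{2|A_L(t)|}{1+\sqrt{E_L(t)/t}} .$$
The right-continuous version of $\alpha_L(t)/(1-t)$ is a martingale, and $\mathbb E\alpha_L(x)^4\le3x^2+x/L$. Doob's inequality therefore gives $\mathbb E\|A_L\|_{[x/2,x]}^4\le C$ for $1/L\le x\le1/2$. The interval $[1/L,4t_-]$ is covered by $O(a_L^2)$ such dyadic intervals, so $R_L=O_p(a_L^{1/2})$ uniformly there. On $[0,1/L]$,
$$R_L\le2\sqrt{LE_L(1/L)}+2=O_p(1).$$

On $[t_-,1]$, part 1 gives $E_L(t)/t\overset p\to1$ uniformly, so $R_L=[1+o_p(1)]|A_L|$. The supremum of $|A_L|$ is $a_L+o_p(1)$ on $[t_-,t_+]$ by part 2, and $o_p(a_L)$ on $[t_+,1]$ by part 1. ∎

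#### Proof of Lemma A.3

**1.** Since $|X_l^\top\delta|\le\eta$,
$$E_L(G(u+\eta))\le G_b(u)\le E_L(G(u-\eta)).$$
Apply the increasing function $H$, and use Lemma A.1.2 and the Lipschitz bound on $H\circ G$. This gives the first inequality. The second follows from $M_\beta(r)=\int_r^\infty\alpha_L(t_y)\,dy$ and, for $|z|\le\eta$,
$$|(ye^{-z}-r)_+-(y-r)_+|\le\eta e^\eta\,y\,\mathbf 1\{y>re^{-\eta}\}.$$

**2.** Write $t=G(u)$, and note that $\eta/\sqrt{t_-}=O_p((\log L)^{-2})$. If $t<t_-$, the Lipschitz property of $\sqrt G$ gives $G(u\pm\eta)\le4t_-$ w.p.a.1. The first claim then follows from part 1 and Lemma A.2.3.

All remaining statements in this part are uniform over $t\ge t_-$. The same Lipschitz property shows that w.p.a.1 $u+\eta<\bar u$ and
$$|G(u+z)-t|\le C\eta\sqrt t\qquad\text{for }|z|\le\eta. \tag{S.1}$$
The difference $\mathbf 1\{U>u+X^\top\delta\}-\mathbf 1\{U>u\}$ is the indicator of $\{u+X^\top\delta<U\le u\}$ minus that of $\{u<U\le u+X^\top\delta\}$. As $(u,\delta)$ varies, these sets are intersections of two half-spaces in $(U,X)$, so they form a VC class. By (S.1) their probabilities are at most $C\eta\sqrt t$. Since (R3) is uniform over the class, it applies at the random value of $\delta$ and gives
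$$\sqrt L[G_b(u)-t]=\alpha_L(t)+\sqrt L\int[G(u+x^\top\delta)-t]\,dF_X(x)+\mathrm{rem}(u), \tag{S.2}$$
where w.p.a.1
$$\frac{|\mathrm{rem}(u)|}{\sqrt t}\le C\Big(\frac{\eta\log L}{\sqrt t}\Big)^{1/2}+\frac{C\log L}{\sqrt{Lt}}=O_p((\log L)^{-1/2}).$$

By Lemma A.2.1 and (S.1), the right side of (S.2) is $O_p(a_L\sqrt t)$. Hence $G_b(u)/t-1=O_p(1/\log L)$, and (A.2) yields
$$\Delta_b(u)=H'(t)\sqrt L[G_b(u)-t]+O_p(a_L(\log L)^{-1/n}).$$
A second use of (A.2), together with (S.1) and the Lipschitz property of $m$, gives uniformly in $|z|\le\eta$
$$\sqrt L\,H'(t)[G(u+z)-t]=\sqrt L\,[H(G(u+z))-H(t)]+o_p(1/a_L)=-m(u)\sqrt L\,z+o_p(1/a_L).$$
Multiply (S.2) by $H'(t)=k(t)/\sqrt t$ and substitute these two displays. This proves the expansion.

**3.** By Lemma A.1.1,
$$\mathbb E\int_{r_0}^\infty|\alpha_L(t_y)|\,dy\le\int_{r_0}^\infty\sqrt{t_y}\,dy\le C\,\mathbb E(V-r_0)_+ .$$
With $r_0=0$, part 1 gives $\|M_b\|_{[0,\infty)}=O_p(1)$.

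Next let $r_0$ be the smallest $r$ with $t_r=t_+$. By Hölder's inequality, the last display is at most $Ct_+^{\epsilon_0/(2+2\epsilon_0)}$. Also $\eta\le L^{-1/3}$ w.p.a.1, and the Cauchy–Schwarz inequality and Lemma A.1.1 give
$$\mathbb E[W\mathbf 1\{U>\log r_0-L^{-1/3}\}]\le C(\sqrt{t_+}+L^{-1/3}).$$
Both bounds are $o(1/a_L)$, so part 1 gives $\|M_b\|_{[r_0,\infty)}=o_p(1/a_L)$.

Finally, for $|z|\le\eta\le1$,
$$\big|(ye^{-z}-r)_+-(y-r)_++zy\mathbf 1\{y>r\}\big|\le C\eta y\big[\eta+\mathbf 1\{|\log y-\log r|\le\eta\}\big].$$
Apply this with $y=W_l$ and $z=X_l^\top\delta$, and average over $l$. The functions $XW\mathbf 1\{W>r\}$, and the functions $W\mathbf 1\{U\in B\}$ with $B$ an interval, form Glivenko–Cantelli classes. Moreover, $\mathbb E[W\mathbf 1\{U\in B\}]\le C|B|^{1/2}$. Since $\sqrt L\eta=O_p(1)$, the expansion of $M_b$ follows. ∎
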